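\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Inventory Costs and the Competitive Limit of Liquidity Provision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ identical dealers who quote convex ask schedules to a privately informed client. All agents have quadratic inventory costs. The client's type can have any square-integrable distribution, and the expected payoff of the asset is a nondecreasing Lipschitz function of the type. Symmetric equilibria in mixed strategies exist when the client's tie-breaking is part of the equilibrium. We prove that \emph{all} of them converge to Glosten's competitive limit-order book as $K\to\infty$, provided that the ratio of the dealers' inventory cost to the client's exceeds an absolute constant times the Lipschitz constant. Without inventory costs for the dealers, this conclusion is false. For finitely many types, where pure equilibria typically do not exist, any positive inventory cost makes the competitive book the limit of \emph{some} sequence of exact equilibria.
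\end{abstract}

\section{Introduction}

A limit order is executed against every market order that is large enough to reach it. If it is to break even, its price must therefore equal the expected payoff of the asset conditional on all these orders. This ``tail expectation'' rule of \citet{glosten} is the standard description of competitive liquidity provision under adverse selection. It is derived from the absence of profitable entry; see \citet{ams21} for a general treatment. Whether it also describes what a large number of strategic dealers would quote is a separate question.

\citet{bmr00} obtain the competitive book as the limit of pure Nash equilibria for a smooth distribution of client types. However, \citet{bb13} show that the dealers' first-order conditions need not produce an equilibrium, however many dealers there are. Further restrictions on the primitives are required \citep{bmr13}. \citet{hms} add inventory costs for the dealers. For log-concave primitives, they construct a unique symmetric pure equilibrium if adverse selection and inventory costs together are strong enough. With finitely many types, pure equilibria in convex schedules exist only in exceptional cases, and \citet{ams19} instead study $\varepsilon$-equilibria of large markets.

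For general distributions one must therefore allow the dealers to randomize. Existence can then be addressed with the methods of \citet{sz} and \citet{cf}, but much less is known about the resulting prices. \citet{dennert} and \citet{bg19} construct explicit mixed equilibria in markets with separate informed and noise traders, and the latter find a sequence of equilibria that converges to the competitive book. In the other direction, the survey of \citet{ams22} reports a two-type mixed equilibrium of a screening game that does not approach the competitive allocation.

This paper shows that inventory costs can replace all regularity conditions on the distribution of the client's type. We study the ask side of the model of \citet{hms}, with arbitrary convex schedules and mixed strategies. The type only needs a second moment, so its distribution can have atoms, gaps or several modes. The expected payoff of the asset is nondecreasing in the type, with Lipschitz constant $L$. Our main result provides an absolute constant $\kappa$ such that, if the inventory costs $\gamma_d$ of the dealers and $\gamma_c$ of the client satisfy
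\begin{equation}\label{eq:cond}
\gamma_d>\kappa L\gamma_c,
\end{equation}
then trades and payments converge to their competitive values along \emph{every} sequence of symmetric equilibria. The threshold does not depend on the number of dealers or on the type distribution. To our knowledge, this is the first limit theorem for all symmetric equilibria that does not restrict the shape of this distribution.

Two further results concern smaller inventory costs. For $\gamma_d=0$, we construct a fixed market with symmetric equilibria that stay away from the competitive book for all $K\ge4$. For finitely many types and any $\gamma_d>0$, we construct exact equilibria that converge to it.

The mathematical difficulty is that, in a random book, the absence of profitable entry does not bound the profits of the incumbents. A dealer can sell her first shares at a loss in order to move her later shares back in the queue. Against random competitors, being further back can \emph{reduce} adverse selection. We bound the resulting gain by the extent to which the random queue differs from a deterministic ranking of all orders. The key step is Theorem~\ref{thm:core}, an inequality for sums of i.i.d.\ increasing processes. It supplies one ranking whose error, for every type, is at most a constant times the expected sum of the dealers' squared trades. This is the quantity on which inventory costs are levied.

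The results have limits. Our value of $\kappa$ is very large, and we do not know whether $\gamma_d>0$ would suffice in the main theorem. We do not treat asymmetric equilibria, or two-sided quotes that cross.

Section~\ref{s:client} describes the client's response to given quotes. Section~\ref{s:dealers} introduces the competitive benchmark and states the results for strategic dealers. The proofs are in Appendices~\ref{a:client} and~\ref{a:dealers}, except for the key inequality, which is established in Appendix~\ref{a:core}.

\section{The Client's Problem}\label{s:client}

A client buys an asset with payoff $V$ from $K\ge2$ dealers. She observes her type $Y$, whereas the dealers only know its distribution. The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $E[Y^2]<\infty$ and $E[V]\ge0$. The conditional mean $g(y)=E[V\,|\,Y=y]$ has a version on $\RR$ that is nondecreasing and Lipschitz with constant $L$.
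\end{assumption}

For the log-concave signals and inventories of \citet[Proposition~3.1]{hms}, one can take $L=1$. In their Gaussian example, $L$ is the coefficient $\beta$ of the projection of the payoff on the type. For finitely many types, the Lipschitz condition always holds for some $L$.

A \emph{schedule} is a nondecreasing, left-continuous function $p:(0,\infty)\to[0,\infty]$ of marginal prices, so that $n$ shares cost $P(n)=\int_0^np(x)\dd x$. The value $\infty$ allows a dealer to limit her quantity or to abstain. We write $\cP$ for the set of schedules. With convergence almost everywhere, it is compact and metrizable by Helly's theorem. The \emph{supply} at price $t$ is
\[
S(t):=\sup\{n>0:p(n)\le t\},\qquad \sup\emptyset:=0.
\]
Given schedules $p_1,\ldots,p_K$, a client of type $y$ with inventory cost $\gamma_c>0$ chooses an allocation $\bn\in[0,\infty)^K$ to maximize
\begin{equation}\label{eq:client}
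y\sum_kn_k-\sum_kP_k(n_k)-\frac{\gamma_c}2\Big(\sum_kn_k\Big)^2 .
\end{equation}

\begin{lemma}\label{lem:client}
\begin{enumerate}
\item There is a unique marginal price $m=m(y)$ such that
\[
m+\gamma_c\sum_kS_k(m-)\le y\le m+\gamma_c\sum_kS_k(m).
\]
An allocation is optimal if and only if $S_k(m-)\le n_k\le S_k(m)$ for all $k$ and its total is $Q(y):=(y-m(y))/\gamma_c$.
\item The functions $m$ and $Q$ are nondecreasing, and $0\le\gamma_cQ(y)\le y^+$. The client's total payment is $T(y):=\int_0^ym\dd Q$.
\item Let $n>0$ and $t=p_k(n)<\infty$. In every optimal allocation,
\[
t+\gamma_c\Big(n+\sum_{j\ne k}S_j(t)\Big)\le y\quad\Longrightarrow\quad n_k\ge n\quad\Longrightarrow\quad t+\gamma_c\Big(n+\sum_{j\ne k}S_j(t-)\Big)\le y.
\]
\end{enumerate}
\end{lemma}

The total trade and payment are thus unique. Only the split between dealers who offer blocks at the marginal price can be indeterminate.

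\begin{remark}
\citet{hms} let the dealers quote on both sides of the market. Suppose that asks must be at least $E[V]$, that bids must be at most $E[V]$, and that ties are broken separately on each side. After normalizing $E[V]=0$, positive types only buy and negative types only sell. The two-sided game then splits into two games of the form studied here.
\end{remark}

\section{The Dealers' Problem}\label{s:dealers}

\subsection{Competitive Case}

Set $\bar F(z):=\PP(Y\ge z)$. On $\{\bar F>0\}$, define the tail expectation $G(z):=E[g(Y)\,|\,Y\ge z]$, which is nondecreasing and at least $E[V]$. In the competitive book of \citet{glosten}, type $y$ has trade, marginal price and payment
\begin{equation}\label{eq:glosten}
Q_*(y):=\frac1{\gamma_c}\sup_{z\le y}\big(z-G(z)\big)^+,\qquad m_*(y):=y-\gamma_cQ_*(y),\qquad T_*(y):=\int_0^ym_*\dd Q_* .
\end{equation}
The function $Q_*$ is nondecreasing and Lipschitz, and it vanishes for $y\le0$. We have $m_*\le G$, with equality wherever $Q_*$ increases. Hence every share in the book breaks even, and no share can be added at a profit.

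\subsection{Oligopolistic Case}

An \emph{allocation rule} assigns to each profile of schedules and each type, measurably, a probability distribution on the maximizers of \eqref{eq:client}. Given such a rule, dealer $k$ maximizes
\begin{equation}\label{eq:dealer}
E\Big[P_k(n_k)-g(Y)n_k-\frac{\gamma_d}2n_k^2\Big],\qquad\gamma_d\ge0.
\end{equation}
The integrand is bounded in absolute value by a multiple of $1+Y^2$.

\begin{definition}
A \emph{symmetric equilibrium} is a probability measure $\sigma$ on $\cP$ together with an allocation rule, such that the following holds. If the dealers draw their schedules from $\sigma$, independently of each other and of $Y$, then none of them can increase \eqref{eq:dealer} by quoting some $p\in\cP$ instead.
\end{definition}

Pure equilibria correspond to point masses. As in \citet{sz}, tie-breaking is part of the equilibrium. This is used for existence. Theorem~\ref{thm:main} holds for every allocation rule, and hence also for fixed rules such as pro rata execution.

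\begin{proposition}\label{prop:exist}
A symmetric equilibrium exists for all $K\ge2$ and $\gamma_d\ge0$.
\end{proposition}

For an equilibrium, let $\Pi\ge0$ be the sum of the payoffs \eqref{eq:dealer}, and let
\[
I:=E\Big[\sum_kn_k^2\Big]
\]
be the dealers' total inventory risk. We call a sequence of equilibria, indexed by $K\to\infty$, \emph{asymptotically competitive} if
\[
\Pi\to0,\qquad I\to0,\qquad E\big[(Q(Y)-Q_*(Y))^2\big]\to0,\qquad E\big|T(Y)-T_*(Y)\big|\to0 .
\]
The expectations include the dealers' randomization. Our main result reads as follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ with the following properties. Suppose Assumption~\ref{ass} holds, and set
\[
\eta:=\Big(\frac{2+\gamma_d/\gamma_c}{K}\,E\big[((Y-g(Y))^+)^2\big]\Big)^{1/2}.
\]
\begin{enumerate}
\item For every $K\ge2$, every symmetric equilibrium and every $R>0$,
\[
\gamma_c\Big(\Pi+\frac{\gamma_d-\kappa L\gamma_c}2\,I\Big)\le R\eta\,(8+2\log K)+E\big[Y(Y-g(Y))^+\one_{\{Y>R\}}\big].
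\]
\item If $\gamma_d>\kappa L\gamma_c$, then every sequence of symmetric equilibria is asymptotically competitive.
\end{enumerate}
\end{theorem}

For bounded types, part (a) and \eqref{eq:cond} give $\Pi+I=O(K^{-1/2}\log K)$. Inventory costs do not appear in the limit \eqref{eq:glosten}. Their role is to rule out equilibria in which individual dealers remain large.

\begin{remark}
The verification arguments of \citet{bb13} and \citet{hms} are helped by strong adverse selection. Condition \eqref{eq:cond} works in the opposite direction. In the Gaussian model with a given $\gamma_d>0$, it holds for all sufficiently small $\beta$, whatever the mean of the client's inventory.
\end{remark}

\subsection{Small Inventory Costs}

Theorem~\ref{thm:main}(b) is false for risk-neutral dealers.

\begin{proposition}\label{prop:counter}
Let $\gamma_d=0$ and $\gamma_c=1$. There are $Y$ and $g$ that satisfy Assumption~\ref{ass}, with $\PP(Y=3)=1/2$ and $Q_*(3)=1$, such that every $K\ge4$ admits a symmetric equilibrium with $\PP(Q(3)=0)\ge1/81$.
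\end{proposition}

The construction starts from the random quotes of \citet{dennert}. Here the informed demand is finite and sensitive to prices, so we randomize the sizes of the orders as well.

With finitely many types, the competitive book is a limit of exact equilibria as soon as the dealers have any inventory cost at all.

\begin{theorem}\label{thm:finite}
Suppose Assumption~\ref{ass} holds, $Y$ takes finitely many values and $\gamma_d>0$. Then there is an asymptotically competitive sequence of symmetric equilibria, with $\Pi+I=O(K^{-1/2}\log K)$.
\end{theorem}

\appendix

\section{Proofs for Section~\ref{s:client}}\label{a:client}

Multiplying all quantities and payoffs by $\gamma_c$ reduces the model to $\gamma_c=1$, with inventory cost $\gamma:=\gamma_d/\gamma_c$ for the dealers. We use this normalization in all proofs.

\begin{proof}[Proof of Lemma~\ref{lem:client}]
The function $t\mapsto t+\sum_kS_k(t)$ equals $t$ for $t<0$ and grows at least at unit rate. Its generalized inverse $m$ is therefore well defined, nondecreasing and $1$-Lipschitz, with $\min(y,0)\le m(y)\le y$. The first-order conditions of the concave problem \eqref{eq:client} say that $p_k\le y-\sum_jn_j$ on $(0,n_k)$ and $p_k\ge y-\sum_jn_j$ on $(n_k,\infty)$. This gives (a) and the first part of (b).

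The client's value is convex in $y$, vanishes at $0$ and has derivative $Q$. Her payment is therefore
\begin{equation}\label{eq:pay}
yQ(y)-\tfrac12Q(y)^2-\int_0^yQ(z)\dd z=\int_0^ym\dd Q .
\end{equation}
For (c), note that $n_k\ge n$ implies $m\ge t$, and hence $n_j\ge S_j(t-)$ for all $j$. Likewise, $n_k<n$ implies $m\le t$, and hence $n_j\le S_j(t)$. Now use $y=m+\sum_jn_j$.
\end{proof}

Call a schedule \emph{steep} if its supply is finite and continuous on $\RR$. A dealer with a steep schedule sells $S(m)$, whatever the allocation rule. For $\delta>0$, the schedule $p^\delta(n):=p(n)+\delta n$ is steep. Let $\bn^\circ(y)$ be the optimal allocation with the smallest Euclidean norm $\|\cdot\|$.

\begin{lemma}\label{lem:stab}
\begin{enumerate}
\item If schedules, types and corresponding optimal allocations converge, then the limiting allocation is optimal, and the payment to each dealer converges to its value in the limit.
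\item If every $p_k$ is replaced by $p_k^\delta$, the optimal allocation $\bn^\delta$ satisfies $\|\bn^\delta\|\le\|\bn^\circ\|$ and $\bn^\delta\to\bn^\circ$ as $\delta\downarrow0$. In particular, each $n_k^\circ$ is nondecreasing in $y$. If only $p_k$ is replaced, the trade of dealer $k$ converges to her smallest trade in any optimal allocation.
\item For any optimal allocation $\bn$, removing dealer $k$ raises $m$ by an amount in $[0,n_k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first-order conditions pass to the limit. Payments converge by bounded convergence, because shares are only bought at prices in $[0,y]$.

(b) The replacement subtracts $\delta\|\bn\|^2/2$, respectively $\delta n_k^2/2$, from \eqref{eq:client}. At a new maximizer, this penalty is no larger than at any old maximizer. By (a), all limit points are old maximizers. Finally, $n_k^\delta$ is nondecreasing in $y$ by Lemma~\ref{lem:client}.

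(c) The new marginal price $m^-$ is at least $m$. If $m^->m$, then each remaining dealer sells at least $S_j(m^--)\ge S_j(m)\ge n_j$. Hence the total trade falls by at most $n_k$.
\end{proof}

\section{Proofs for Section~\ref{s:dealers}}\label{a:dealers}

\subsection{Existence}

Write $J_k(p)$ for the payoff of dealer $k$ from quoting $p$ when the others draw from $\sigma$. Proposition~\ref{prop:exist} is the case $\cD=\cP$ of the next lemma, whose proof follows the approach of \citet{sz}.

\begin{lemma}\label{lem:exist}
Let $\cD\subset\cP$ be nonempty, closed and stable under $p\mapsto p^\delta$. There are a probability measure $\sigma$ on $\cD$, an allocation rule and a number $\pi$ such that every dealer earns $\pi$ and, for all $k$,
\[
J_k(p)\le\pi\quad\text{for }p\in\cD,\qquad J_k(p)=\lim_{\delta\downarrow0}J_k(p^\delta)\quad\text{for }p\notin\cD.
\]
\end{lemma}

\begin{proof}
Consider the symmetric game in which choosing $p\in\cD$ means quoting $p^\delta$. Its payoffs are continuous by Lemma~\ref{lem:stab}(a) and dominated convergence. The fixed-point theorem of \citet{glicksberg}, applied to the best replies against a common mixed strategy, gives a symmetric equilibrium $\sigma_\delta$ with payoff $\pi_\delta$.

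The joint laws of the schedules, the type and the allocation are tight. Let $\delta\downarrow0$ along a sequence for which they converge, with $\sigma_\delta\to\sigma$ and $\pi_\delta\to\pi$. In the limit, the schedules are i.i.d.\ and independent of $Y$, and the allocation is optimal by Lemma~\ref{lem:stab}(a). Its conditional law defines an allocation rule; on the exceptional null set we use $\bn^\circ$.

Let $X_k$ be the integrand in \eqref{eq:dealer}. For continuous $\varphi$, the approximating equilibria satisfy $E[\varphi(p_k)X_k]=\pi_\delta E[\varphi(p_k)]$. This passes to the limit by uniform integrability. Hence $J_k=\pi$ for all $k$ on a Borel set $\cD_0\subset\cD$ with $\sigma(\cD_0)=1$.

For steep $p\in\cD$, the payoff $J_k(p)$ does not depend on the rule. By Lemma~\ref{lem:stab}(a), it is the limit of the payoffs from $p$ in the approximating games, so $J_k(p)\le\pi$.

Finally, modify the rule at profiles where exactly one schedule lies outside $\cD_0$. The corresponding dealer receives her smallest optimal trade, and the remaining ties are broken by index. This leaves the payoffs on $\cD_0$ unchanged. For $p\notin\cD_0$, Lemma~\ref{lem:stab} gives $J_k(p)=\lim_\delta J_k(p^\delta)$, which is at most $\pi$ if $p\in\cD$.
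\end{proof}

\subsection{Profits from Individual Shares}

Like \citet{bb13}, we decompose profits share by share. Fix a probability measure $\sigma$ on $\cP$. A \emph{unit} is a pair $u=(p,n)\in\cP\times(0,\infty)$ whose price $t=p(n)$ is finite. Let $q_u(y)$ be the probability that $n_1^\circ(y)\ge n$ when dealer~1 quotes $p$ and the others draw from $\sigma$. This is nondecreasing in $y$ and vanishes for $y<t+n$. Define
\begin{gather*}
\psi_u:=E\big[(t-g(Y))q_u(Y)\big],\\
A_u:=E\big[(t-g(Y))^+q_u(Y)\big],\qquad B_u:=E\big[(g(Y)-t)^+(1-q_u(Y))\big].
\end{gather*}
Thus $\psi_u$ is the expected margin of the unit, $A_u\ge\psi_u$ measures the gains it collects, and $B_u$ measures the losses it avoids.

We equip the units with the measure $\lambda(\mathrm du):=K\sigma(\mathrm dp)\dd n$. The dealers' total profit before inventory costs does not depend on the allocation rule. It equals
\begin{equation}\label{eq:gross}
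\Gamma:=\Pi+\frac\gamma2I=\int\psi_u\dd\lambda=E\int_0^\infty\bar F(z)\big(m(z)-G(z)\big)\dd Q(z),
\end{equation}
by Fubini's theorem and Lemma~\ref{lem:client}(b). Moreover, \eqref{eq:pay} gives
\begin{equation}\label{eq:surplus}
\Gamma\le E\big[(Y-g(Y))Q(Y)-\tfrac12Q(Y)^2\big]\le\tfrac12E\big[((Y-g(Y))^+)^2\big].
\end{equation}

The first lemma is a quantitative version of the entry argument of \citet{glosten}. A \emph{block} is a schedule that offers a fixed number of shares at one price, and nothing else.

\begin{lemma}\label{lem:entry}
Let $\eta>0$ and $b:=\eta/(2+\gamma)$. Suppose that, against $\sigma$, some dealer earns at most $b\eta/2$ from every block of size $b$. Then $\psi_u\le\eta+B_u$ for every unit $u$.
\end{lemma}

\begin{proof}
Since $g$ and $q_u$ are nondecreasing, $E[g(Y)q_u(Y)]\ge E[V]E[q_u(Y)]\ge0$. So $\psi_u\le t$, which settles the case $t<b$.

For $t\ge b$, let the dealer offer $b$ shares at the price $t-b$. Whenever the type and her competitors' schedules are such that $u$ would be executed under $\bn^\circ$, Lemma~\ref{lem:client}(c) gives
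\[
Y\ge t+\sum_jS_j(t-)\ge(t-b)+b+\sum_jS_j(t-b),
\]
where the sums run over her competitors. By the same lemma, she then sells all $b$ shares. Otherwise she sells a quantity in $[0,b]$. Consequently,
\[
b\eta/2\ge b\psi_u-bB_u-(1+\gamma/2)b^2=b\psi_u-bB_u-b\eta/2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\kappa_0$ be the constant of Theorem~\ref{thm:core}. For every $\sigma$, $R>0$ and $x\in(0,1]$,
\begin{align}
\int\min(A_u,B_u)\dd\lambda&\le\kappa_0L\,E\|\bn^\circ(Y)\|^2,\label{eq:minAB}\\
\int\min(x,q_u(R))\dd\lambda&\le4Rx\big(2+\log(1/x)\big).\label{eq:count}
\end{align}
\end{lemma}

\begin{proof}
First replace all schedules $p$ by $p^\delta$, keeping the labels of the units. By Lemma~\ref{lem:stab}(b), for fixed $p$ and $y$ we have $q^\delta_{(p,n)}(y)\to q_{(p,n)}(y)$ for all but countably many $n$. Fubini's theorem and dominated convergence give
\begin{equation}\label{eq:approx}
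q_u^\delta(R)\to q_u(R),\qquad A_u^\delta\to A_u,\qquad B_u^\delta\to B_u\qquad\text{for $\lambda$-a.e.\ }u.
\end{equation}
By Fatou's lemma and $\|\bn^\delta\|\le\|\bn^\circ\|$, we may thus assume that $\sigma$ is carried by steep schedules.

Let $\zeta_u$ be as in Theorem~\ref{thm:core}. If $t\le g(\zeta_u)$, then $A_u\le L\,E[(\zeta_u-Y)^+q_u(Y)]$. If $t>g(\zeta_u)$, then $B_u\le L\,E[(Y-\zeta_u)^+(1-q_u(Y))]$. Integrating \eqref{eq:core} against the law of $Y$ proves \eqref{eq:minAB}.

For \eqref{eq:count}, set $W(t):=t+\sum_{j\ge2}S_j(t)$ and fix $v\in(0,1]$. Let $\bar t$ be the largest price with $\PP(W(\bar t)\le R)\ge v$. Every unit with $q_u(R)\ge v$ has $n\le R$ and $t\le\bar t$. So these units have measure at most $M:=K\,E[\min(S_1(\bar t),R)]$. Using $1-e^{-z}\ge\min(z,1)/2$ and $K-1\ge K/2$, we obtain
\[
v\le e\,E\big[e^{-W(\bar t)/R}\big]\le\exp\Big(1-(K-1)E\big[1-e^{-S_1(\bar t)/R}\big]\Big)\le\exp\Big(1-\frac M{4R}\Big).
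\]
Hence $\lambda\{u:q_u(R)\ge v\}\le4R(1+\log(1/v))$. Integrate over $v\in(0,x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that it suffices to control the inventory risk.

\begin{lemma}\label{lem:limit}
For fixed $\gamma\ge0$, every sequence of symmetric equilibria with $I\to0$ is asymptotically competitive.
\end{lemma}

\begin{proof}
Fix $z$ with $\bar F(z)>0$. The Efron--Stein inequality \citep[Theorem~3.1]{blm} bounds the variance of a function $f$ of independent variables by $\sum_kE[(f-f_k)^2]$, for any functions $f_k$ that do not depend on the $k$-th variable. Together with Lemma~\ref{lem:stab}(b) and (c), it gives
\[
\mathrm{Var}\,m(z)\le E\|\bn^\circ(z)\|^2\le I/\bar F(z)\to0 .
\]
Suppose that $E[m(z)]\ge G(z)+3d$ along a subsequence, for some $d>0$. Let $t:=G(z)+d$ and $b\in(0,d]$. Consider a least profitable dealer, say dealer~1. Her payoff is $O(1/K)$ by \eqref{eq:surplus}. The event
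\[
\Omega:=\Big\{t+b+\sum_{j\ge2}S_j(t)\le z\Big\}
\]
is independent of $Y$ and contains $\{m(z)>t+b\}$, so $\PP(\Omega)\to1$.

Let dealer~1 deviate to a block of $b$ shares at the price $t$. On $\Omega$, all types $Y\ge z$ buy the whole block, and all other types have $g(Y)<t$. Her payoff is therefore at least
\[
bd\,\bar F(z)\PP(\Omega)-b\,E|g(Y)|\,(1-\PP(\Omega))-\gamma b^2/2 .
\]
For small $b$ this has a positive limit, which is a contradiction. We conclude that
\begin{equation}\label{eq:upper}
E\big[(m(z)-G(z))^+\big]\to0\qquad\text{whenever }\bar F(z)>0 .
\end{equation}
Since $(m(z)-G(z))^+\le z$ for $z\ge0$ and $Q$ is $1$-Lipschitz, dominated convergence gives $E\int\bar F(m-G)^+\dd Q\to0$. As $\Gamma\ge0$, it follows from \eqref{eq:gross} that $\Gamma\to0$, hence $\Pi\to0$, and also that $E\int\bar F(G-m)^+\dd Q\to0$.

Now fix $y>0$ with $\bar F(y)>0$. Because $Q_*$ is nondecreasing and $Q-Q_*\le G-m$,
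\[
\tfrac12\big((Q(y)-Q_*(y))^+\big)^2\le\int_0^y(Q-Q_*)^+\dd Q\le\frac1{\bar F(y)}\int_0^\infty\bar F\,(G-m)^+\dd Q .
\]
In the other direction, $Q(y)\ge z-m(z)$ for every $z\le y$, and \eqref{eq:upper} applies. Hence $Q(y)\to Q_*(y)$ in probability. The convergence of trades and payments follows from \eqref{eq:pay} and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\kappa:=2\kappa_0$. A unit is only bought by types $y\ge t$, and $E[(Y-g(Y))^+]\le\eta\sqrt K$. Thus
\[
A_u\le\eta\sqrt K\,q_u(R)+E\big[(Y-g(Y))^+q_u(Y)\one_{\{Y>R\}}\big].
\]
If $\eta>0$, then \eqref{eq:surplus} shows that a least profitable dealer satisfies the hypothesis of Lemma~\ref{lem:entry}. Therefore,
\[
\psi_u\le\min(A_u,\eta+B_u)\le\min(A_u,B_u)+\min(A_u,\eta).
\]
This also holds for $\eta=0$, since then $A_u=0$. We integrate with respect to $\lambda$, using Lemma~\ref{lem:sum} with $x=K^{-1/2}$, the bound $E\|\bn^\circ(Y)\|^2\le I$, and $\int q_u(y)\dd\lambda=E[Q(y)]\le y^+$. This yields
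\[
\Pi+\frac\gamma2I\le\kappa_0LI+R\eta(8+2\log K)+E\big[Y(Y-g(Y))^+\one_{\{Y>R\}}\big],
\]
which is (a). If $\gamma>\kappa L$, letting first $K\to\infty$ and then $R\to\infty$ gives $I\to0$. Lemma~\ref{lem:limit} proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $y_1<\dots<y_N$ be the types. We may assume $y_N>0$, as otherwise nobody trades. Set $\bar g:=g(y_N)$, and let $d>0$ be a lower bound for the gaps between types. Below, $K$ is large, and the positive constants $c,C$ do not depend on $K$.

We cap the quantity offered below the price $\bar g$, and then show that the cap does not bind. Set $\varepsilon:=K^{-1/8}$ and apply Lemma~\ref{lem:exist} to
\[
\cD:=\{p\in\cP:p(n)\ge\bar g\text{ for all }n>\varepsilon\}.
\]
Blocks of size at most $\varepsilon$ belong to $\cD$. By \eqref{eq:surplus}, Lemma~\ref{lem:entry} therefore applies with $\eta=CK^{-1/2}$.

\medskip\noindent\emph{Step 1: A dichotomy.} Let $X$ be a finite sum of independent variables $X_j$ with values in $[0,\varepsilon]$, and let $x\le y_N$. We claim that, with $\omega:=e^{-c/\varepsilon}$,
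\begin{equation}\label{eq:dich}
\PP(X\le x)\ge1-\omega\qquad\text{or}\qquad\PP(X\le x-d)\le\omega\,\PP(X\le x).
\end{equation}
Set $\mu:=E[X]$. If $\mu\le x-d/2$, then $\mathrm{Var}\,X\le\varepsilon y_N$, and Bernstein's inequality gives the first alternative.

Otherwise we may assume $x\ge d$, and we use the size-bias bound of \citet{ab}. For $z\ge0$,
\[
z\,\PP(X\le z)\ge\sum_jE\big[X_j\one_{\{X-X_j\le z-\varepsilon\}}\big]\ge\mu\,\PP(X\le z-\varepsilon).
\]
For $z\le x-3d/4$ we have $z/\mu\le1-d/(4y_N)$. Iterating $\lfloor d/(4\varepsilon)\rfloor$ times from $z=x-3d/4$ gives the second alternative.

\medskip\noindent\emph{Step 2: Margins are small.} Call a unit \emph{regular} if $q_u(y)=\PP(t+n+\sum_{j\ge2}S_j(t)\le y)$ for all $y$. Consider a regular unit with $t<\bar g$, and let $y_i$ be the first type with $g(y_i)>t$. Since $S_j(t)\le\varepsilon$, we can apply \eqref{eq:dich} with $x=y_i-t-n$. The first alternative gives $B_u\le C\omega$ and $q_u(y_N)\ge1/2$. The second gives $A_u\le C\omega q_u(y_N)$. In both cases,
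\begin{equation}\label{eq:rel}
\psi_u\le C(\eta+\omega)\,q_u(y_N).
\end{equation}
For $t\ge\bar g$ we have $B_u=0$. Thus every regular unit satisfies $\min(A_u,B_u)\le C\omega$, and hence
\begin{equation}\label{eq:abs}
\psi_u\le\eta+C\omega .
\end{equation}
If all schedules $p$ are replaced by $p^\delta$, they remain in $\cD$ and all units become regular. The bound on $\min(A_u,B_u)$ only used the cap. By \eqref{eq:approx}, it therefore holds for $\lambda$-a.e.\ unit of the original market, and so does \eqref{eq:abs}. As also $\psi_u\le Cq_u(y_N)$, the estimate \eqref{eq:count} yields
\begin{equation}\label{eq:rate}
\Pi+\frac\gamma2I=O(K^{-1/2}\log K).
\end{equation}

\medskip\noindent\emph{Step 3: The cap does not bind.} By Lemma~\ref{lem:exist}, it suffices to show $J_k(p)\le\pi$ for steep $p\notin\cD$. Index the units of $p$ by $n$. Then
\[
J_k(p)=\int_0^{y_N}h_n\dd n,\qquad h_n:=E\big[(p(n)-g(Y)-\gamma n)\,q_n(Y)\big],
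\]
with $h_n:=0$ if $p(n)=\infty$. There are only countably many prices at which a competitor's supply jumps with positive probability. Since $p$ is strictly increasing where it is finite, almost all of its units are regular by Lemma~\ref{lem:client}(c).

Choose a regular $n_0\in[3\varepsilon/4,\varepsilon]$ and set $\bar q:=q_{n_0}(y_N)$. We have $p(n_0)<\bar g$, because $p\notin\cD$. Since $\eta+\omega=o(\varepsilon^2)$, the estimate \eqref{eq:rel} gives, for a.e.\ $n\in(\varepsilon/2,n_0]$,
\[
h_n\le\Big(C(\eta+\omega)-\frac{\gamma\varepsilon}2\PP(Y=y_N)\Big)q_n(y_N)\le-c\varepsilon\bar q .
\]
Next consider the units $n>n_0$ with $p(n)<\bar g+\gamma n$. We claim that almost all of them satisfy $h_n\le C(\eta+\omega)\bar q$. If $\bar q\ge1-\omega$, this follows from \eqref{eq:abs}. Otherwise, \eqref{eq:dich} gives $q_n(y_j)\le q_{n_0}(y_N-d)\le\omega\bar q$ for $j<N$, while type $y_N$ makes a nonpositive contribution to $h_n$.

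These two groups of units together contribute at most $(C(\eta+\omega)-c\varepsilon^2)\bar q\le0$. Delete them, and move the remaining units forward without changing their prices. This produces a schedule $\tilde p\in\cD$. The units up to $\varepsilon/2$ are unaffected. Every other remaining unit had a nonnegative net margin $p(n)-g(y)-\gamma n$ for all types. It now has a larger net margin and, by Lemma~\ref{lem:client}(c), is executed at least as often. Hence $J_k(p)\le J_k(\tilde p)\le\pi$.

We have thus found an equilibrium of the unrestricted game for all large $K$. The theorem follows from \eqref{eq:rate} and Lemma~\ref{lem:limit}.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}

With probability $1/2$ let $Y=3$. Otherwise, let $Y-13/4$ be exponentially distributed with rate $\theta$, a small constant that does not depend on $K$. Let $g=0$ on $(-\infty,3]$ and $g=4$ on $[13/4,\infty)$, with linear interpolation. Then $G=2$ on $(-\infty,3]$, so $Q_*(3)=1$. Set $r:=K-1\ge3$.

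\medskip\noindent\emph{Step 1: Candidate strategies.} Let $\mathcal L$ be the set of functions $\Lambda:[2,3]\times[0,1]\to[0,2]$ with the following properties. The function $\Lambda(t,\cdot)$ is nonincreasing and right-continuous. The function $\Lambda(\cdot,s)$ starts at $0$, has slopes in $[1/5,2]$ on $[2,3-s]$, and is constant on $[3-s,3]$. This set is nonempty, convex and compact in $L^1$.

Given $\Lambda\in\mathcal L$, a dealer draws $U$ uniformly from $[0,r]$. She quotes the left-continuous version of $p(n)=\inf\{t:\Lambda(t,n)>U\}$, where $p(n):=4$ if the set is empty or $n>1$. Then $\PP(S(t)>s)=\Lambda(t,s)/r$. The price of share $n$ is either $4$ or lies in $[2,3-n]$. No fixed price below $4$ is a jump of $S$ with positive probability.

Let $X_t$ be the sum of $r$ independent copies of $S(t)$, and set $D_t(s):=E[\exp(-\theta(X_t-s-1/4)^+)]$. By Lemma~\ref{lem:client}(c), a unit with $t\ge2$ and $s:=3-t-n\ge0$ has expected margin $\frac12\big(t\,\PP(X_t\le s)-(4-t)D_t(s)\big)$. Suppose that
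\begin{equation}\label{eq:indiff}
\PP(X_t\le s)=\frac{4-t}t\,D_t(s)\qquad\text{for }t\in[2,3],\ s\in[0,3-t].
\end{equation}
Then all these units break even. Units with $t<2$ and $t+n\le3$ are always bought and make a loss. Units with $t+n>3$ are only bought by types with $g=4$, and only if $t\le4$. So no unit is profitable, and all units that are quoted break even. This is an equilibrium. With probability at least $(1-2/r)^{r+1}\ge1/81$, nobody quotes below $4$, and then $Q(3)=0$.

\medskip\noindent\emph{Step 2: Solving \eqref{eq:indiff}.} All constants in this step are independent of $r$ and $\Lambda$. On $[0,1]$, the right-hand side of \eqref{eq:indiff} is the distribution function of $a_t(\delta_0+c_t(s)\dd s)$, where $\delta_0$ is the point mass at zero and
\[
a_t:=\frac{4-t}tD_t(0),\qquad c_t(s):=\frac{\theta}{D_t(0)}E\Big[e^{-\theta(X_t-s-1/4)}\one_{\{X_t>s+1/4\}}\Big].
\]
The process $X_t$ is nondecreasing and its mean is $2$-Lipschitz. So $D_t(s)$ is $2\theta$-Lipschitz in $t$, and $D_2=1$.

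We have $\PP(X_t>0)\le2(t-2)$. Moreover, the probability that two summands of $X_t$ exceed $5/8$ and all others vanish is at least
\[
\binom r2\Big(\frac{3(t-2)}{40r}\Big)^2\Big(1-\frac2r\Big)^{r-2}.
\]
On this event, $5/4<X_t\le2$. For $\theta\le1/4$, it follows that $c_0\theta(t-2)^2\le c_t\le4\theta(t-2)$ on $[0,1]$, with an absolute constant $c_0>0$. Hence $c_t*c_t\le c_t/2$ on $[0,1]$ if $\theta$ is small. Since $|\binom{1/r}j|\le1/(rj)$, the function
\[
k_t:=\sum_{j\ge1}\binom{1/r}jc_t^{*j}
\]
is then nonnegative on $[0,1]$. On this interval, the measure with distribution function $H_t(s):=a_t^{1/r}(1+\int_0^sk_t)$ is an $r$-th convolution root of $a_t(\delta_0+c_t(s)\dd s)$.

The $t$-derivative of $\int_0^sc_t=D_t(s)/D_t(0)-1$ is $O(\theta)$. Differentiating the series shows that the same is true for $r\int_0^sk_t$. Therefore, almost everywhere,
\[
-r\,\partial_tH_t(s)=a_t^{1/r}\Big(\frac1t+\frac1{4-t}+O(\theta)\Big),
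\]
which lies in $[1/5,2]$ for small $\theta$. As $H_2=1$, the function $\tilde\Lambda(t,s):=r(1-H_{t\wedge(3-s)}(s))$ belongs to $\mathcal L$.

Convergence in $\mathcal L$ implies weak convergence of each $X_t$, and hence bounded a.e.\ convergence of $c_t$. So the map $\Lambda\mapsto\tilde\Lambda$ is continuous, and Schauder's theorem gives a fixed point. There, $\PP(S(t)\le s)=H_t(s)$ for $s\le3-t$. Taking $r$-fold convolutions yields \eqref{eq:indiff}.\qed

\section{An Inequality for Random Order Books}\label{a:core}

This appendix uses neither equilibrium conditions nor the distribution of the type. Let $\sigma$ be carried by steep schedules. Then $S_1,\ldots,S_K$ are i.i.d.\ continuous nondecreasing processes with $S_k(0)=0$. Set
\[
Z(t):=t+\sum_{k\ge1}S_k(t),\qquad W(t):=t+\sum_{k\ge2}S_k(t).
\]
We have $m=Z^{-1}$ and $n_k(y)=S_k(m(y))$. A unit $u=(p,n)$ with price $t$ satisfies $n=S(t)$ and $q_u(y)=\PP(W(t)+n\le y)$. The function
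\[
s(y):=\big(E\|\bn(y)\|^2\big)^{1/2}
\]
is continuous and nondecreasing, and it vanishes for $y\le0$.

\begin{theorem}\label{thm:core}
There is an absolute constant $\kappa_0$ with the following property. For every $K\ge2$ and every $\sigma$ carried by steep schedules, there is a measurable function $u\mapsto\zeta_u\ge0$ such that, for all $y\in\RR$,
\begin{equation}\label{eq:core}
\int\Big((\zeta_u-y)^+q_u(y)+(y-\zeta_u)^+(1-q_u(y))\Big)\dd\lambda\le\kappa_0\,s(y)^2 .
\end{equation}
\end{theorem}

One can think of $\zeta_u$ as a forecast of the smallest type that buys $u$. A natural candidate is $n+\xi(t)$, where $\xi(t)$ is the smallest median of $W(t)$. Lemma~\ref{lem:one} shows that this forecast is not too low. It can be far too high if competitors post large orders that are rarely filled. We correct for this using the tail estimates of Lemma~\ref{lem:two}. From now on, $C$ denotes absolute constants.

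\begin{lemma}\label{lem:one}
For $y>0$, we have $\int(y-n-\xi(t))^+(1-q_u(y))\dd\lambda\le Cs(y)^2$.
\end{lemma}

\begin{proof}
Let primes denote an independent copy of the whole book. For each unit,
\[
(y-n-\xi(t))^+\le2E[(y-n-W(t))^+],\qquad1-q_u(y)\le\PP(Z'(t)+n>y).
\]
The integral is therefore at most
\begin{equation}\label{eq:two}
2E\sum_k\int_0^\infty(y-Z(t))^+\one_{\{Z'(t)+S_k(t)>y\}}\dd S_k(t).
\end{equation}
Set $\tau:=\min(m(y),m'(y))$ and $\Delta:=\sup_{t\le\tau}|Z(t)-Z'(t)|$. Where the integrand is positive, we have $t<m(y)$ and $S_k(t)\le\|\bn(y)\|$. If $t\le\tau$, the indicator gives $y-Z(t)\le\Delta+\|\bn(y)\|$. If $t>\tau$, then $Z'(\tau)=y$, and so $y-Z(t)\le\Delta$. Since $\sum_k\mathrm dS_k\le\mathrm dZ$, the expression \eqref{eq:two} is at most $E[(\Delta+\|\bn(y)\|)^2]$. It remains to bound $E[\Delta^2]$.

We use a standard maximal inequality. For independent uniform signs $\epsilon_k$ and nonnegative nondecreasing functions $f_k$,
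\begin{equation}\label{eq:doob}
E\sup_{t\le t_1}\Big(\sum_k\epsilon_kf_k(t)\Big)^2\le4\sum_kf_k(t_1)^2 .
\end{equation}
To see this, write $f_k(t)=f_k(t_1)\int_0^1\one_{\{f_k(t)>vf_k(t_1)\}}\dd v$. For fixed $v$, the sets of indices with nonzero indicator increase with $t$. The corresponding sums are thus partial sums of $\sum_k\epsilon_kf_k(t_1)$ in a fixed order. Doob's inequality, followed by Jensen's inequality in $v$, gives \eqref{eq:doob}.

Now generate the two books by first drawing $K$ independent pairs of schedules, and then assigning the members of each pair to the two books by a fair coin. Condition on the pairs. This fixes the functions
\[
\Sigma(t):=\sum_k\big(S_k(t)^2+S_k'(t)^2\big),\qquad b(t):=2y-Z(t)-Z'(t).
\]
The function $b$ is strictly decreasing. We have $|Z-Z'|\le b$ on $[0,\tau]$, with equality at $\tau$. Let $t_1$ be the solution of $b(t_1)=4\Sigma(t_1)^{1/2}$. By \eqref{eq:doob}, the conditional mean of $\sup_{t\le t_1}|Z-Z'|^2$ is at most $8\Sigma(t_1)$.

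On $\{\tau<t_1\}$, this supremum exceeds $b(t_1)^2=16\Sigma(t_1)$. Hence $\tau\ge t_1$ with conditional probability at least $1/2$, and
\[
E[\Sigma(t_1)]\le2E[\Sigma(\tau)]\le4s(y)^2 .
\]
Finally, $\Delta^2\le\sup_{t\le t_1}|Z-Z'|^2+b(t_1)^2$. So $E[\Delta^2]\le24E[\Sigma(t_1)]\le96s(y)^2$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $w>0$, and let $r>0$ satisfy $r\ge s(w)$. Then
\begin{align}
q_u(x)&\le Ce^{-(w-x)/r}\quad\text{for all $x$, if }\xi(t)\ge w,\label{eq:tail}\\
\int_{\{\xi(t)\ge w\}}q_u(w)^{1/8}\dd\lambda&\le Cr .\label{eq:mass}
\end{align}
\end{lemma}

\begin{proof}
After rescaling prices, quantities and types, we may assume $r=1$. Let $m^-:=W^{-1}(w)$ and $n_j^-:=S_j(m^-)$, $j\ge2$, describe the market without dealer~1. Then $n_j^-\ge n_j(w)$ and $\sum_{j\ge2}(n_j^--n_j(w))\le n_1(w)$. Thus $\|\bn^-\|\le\sqrt2\,\|\bn(w)\|$, and $\PP(\|\bn^-\|>3)\le1/4$.

Let $t_0$ be the smallest median of $m^-$. If $\xi(t)\ge w$, then $\PP(m^-\le t)=\PP(W(t)\ge w)\ge1/2$, and so $t\ge t_0$. For $j\ge2$, set $X_j:=\min(S_j(t_0),3)$. Intersecting $\{\|\bn^-\|\le3\}$ with $\{m^-\ge t_0\}$ and with $\{m^-\le t_0\}$, respectively, we find
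\[
\PP\Big(\sum_jX_j^2\le9\Big)\ge\frac14,\qquad\PP\Big(t_0+\sum_jX_j\ge w\Big)\ge\frac14 .
\]
With $v:=\sum_jE[X_j^2]$, the two sums have variances at most $9v$ and $v$. Chebyshev's inequality first gives $v\le9+6\sqrt v$, so that $v\le64$. It then gives $t_0+\sum_jE[X_j]\ge w-16$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we obtain
\[
\Phi_\theta(t):=E\big[e^{\theta(w-W(t))}\big]\le e^{16\theta+32\theta^2}\qquad\text{for }\theta>0,\ t\ge t_0 .
\]
By Markov's inequality, $q_u(x)\le e^{-\theta(w-x+n)}\Phi_\theta(t)$. The choice $\theta=1$ proves \eqref{eq:tail}.

For $t\ge t_0$, let $H(t):=K\,E[e^{-S_1(t_0)}-e^{-S_1(t)}]$. This continuous function is the mass of the units with prices in $[t_0,t]$ under $e^{-n}\dd\lambda$. By independence and $K-1\ge K/2$,
\[
\Phi_1(t)\le\Phi_1(t_0)\bigg(\frac{E[e^{-S_1(t)}]}{E[e^{-S_1(t_0)}]}\bigg)^{K-1}\le Ce^{-H(t)/2}.
\]
Hence $q_u(w)\le Ce^{-H(t)/2}$. The choice $\theta=16$ also gives $q_u(w)\le Ce^{-16n}$. Multiplying the two bounds yields $q_u(w)^{1/8}\le Ce^{-H(t)/32}e^{-n}$. The integral in \eqref{eq:mass} is thus at most $C\int e^{-H/32}\dd H\le32C$.
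\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
If $s(w)=0$, we can let $r\downarrow0$ in Lemma~\ref{lem:two}. Thus \eqref{eq:mass} always holds with $r=s(w)$. Likewise, \eqref{eq:tail} provides an absolute constant $a$ such that
\begin{equation}\label{eq:gap}
w-x\le\frac a2\,s(w)\,q_u(x)^{-1/24}\qquad\text{if }0<w\le\xi(t)\text{ and }q_u(x)>0 .
\end{equation}
Define
\[
\zeta_u:=n+\chi_u,\qquad\chi_u:=\min\Big\{\xi(t),\ \inf_{x:\,q_u(x)>0}\big(x+a\,s(x)\,q_u(x)^{-1/2}\big)\Big\}.
\]
Since $q_u$ is right-continuous, the infimum can be taken over rational $x$, so $\zeta$ is measurable. As $q_u(x)>0$ forces $x>0$, it is also nonnegative. Both sides of \eqref{eq:core} then vanish for $y\le0$. Fix $y>0$.

\medskip\noindent\emph{Step 1: The first term.} If $\xi(t)<y$, then $\zeta_u-y\le n$. If $\xi(t)\ge y$ and $q_u(y)>0$, the choice $x=y$ gives $\zeta_u-y\le n+a\,s(y)q_u(y)^{-1/2}$. Since $\int nq_u(y)\dd\lambda=s(y)^2/2$, the estimate \eqref{eq:mass} yields
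\[
\int(\zeta_u-y)^+q_u(y)\dd\lambda\le\tfrac12s(y)^2+a\,s(y)\int_{\{\xi(t)\ge y\}}q_u(y)^{1/2}\dd\lambda\le Cs(y)^2 .
\]

\medskip\noindent\emph{Step 2: The second term.} With $w_u:=\min(y,\xi(t))$, we have
\[
(y-\zeta_u)^+\le(y-n-\xi(t))^++(w_u-\chi_u)^+ .
\]
In view of Lemma~\ref{lem:one}, it remains to show $\int(w_u-\chi_u)^+\dd\lambda\le Cs(y)^2$. For $r\in(0,s(y)]$, let $x(r)$ be the smallest solution of $s(x)=r$, and set
\[
\Theta_u:=\int_0^{s(y)}\one_{\{\xi(t)\ge x(r)\}}\,q_u(x(r))^{1/8}\Big(\frac{s(y)}r\Big)^{3/2}\dd r .
\]
By Fubini's theorem and \eqref{eq:mass},
\[
\int\Theta_u\dd\lambda\le C\int_0^{s(y)}r\Big(\frac{s(y)}r\Big)^{3/2}\dd r=2Cs(y)^2 .
\]
So it suffices to prove $w_u-\chi_u\le a\Theta_u$.

Write $w:=w_u$ and suppose $\chi_u<w$. Take any $x$ with $q:=q_u(x)>0$ and $x+a\,s(x)q^{-1/2}<w$. By \eqref{eq:gap}, we have $s(w)>0$ and
\[
s(x)\le\tfrac12s(w)q^{11/24}\le\rho/2,\qquad\text{where }\rho:=s(w)q^{1/3}.
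\]
For $r\in(\rho/2,\rho)$, it follows that $x<x(r)\le w\le\xi(t)$, and hence $q_u(x(r))\ge q$. Restricting the integral to these $r$ and using \eqref{eq:gap} once more, we obtain
\[
\Theta_u\ge\frac\rho2\,q^{1/8}\Big(\frac{s(w)}\rho\Big)^{3/2}=\frac12s(w)q^{-1/24}\ge\frac{w-x}a .
\]
Since $\chi_u$ is at least the infimum of all such $x$, this gives $w_u-\chi_u\le a\Theta_u$ and completes the proof.
\end{proof}

\end{document}
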